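\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assmp}{Assumption}[section]

\begin{document}
\title{The Price of Positive Semidefiniteness in\\ Robust Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under finite fourth moments, every entry of a $p\times p$ covariance matrix can be estimated from $n$ centered observations with error of order $\sqrt{\log p/n}$ times the standard deviation of the corresponding product. We show that no positive semidefinite estimator has this property, and we determine how much is lost. Suppose that the marginal kurtoses are at most $K$ and that products of standardized coordinates have variance at least $1/4$. If $p$ exceeds a fixed power of $n$ and $n/\log p$ is large, the minimax rate among positive semidefinite estimators is
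\[
\min\Big\{K^{1/4}\Big(\frac{\log p}{n\log K}\Big)^{1/2},\ \Big(\frac{\log p}{n\log(n/\log p)}\Big)^{1/3}\Big\}.
\]
With no kurtosis bound and $p$ a large fixed power of $n$, this is $n^{-1/3}$. A trimmed Gram matrix attains the rate without knowledge of $K$. Under a stronger condition on $p$, the lower bound also holds in approximate factor models with two nonzero idiosyncratic covariances per row. Without the condition on products, no positive semidefinite estimator is uniformly consistent when $\log p\ge n^\gamma$ for a fixed $\gamma>0$, even for bounded data.
\end{abstract}

\textbf{Keywords:} Heavy tails, Positive semidefinite estimator, Minimax lower bound, Approximate factor model.

\section{Introduction}

Many procedures for high-dimensional data begin with a pilot estimate of a covariance matrix $\Sigma=(\sigma_{ij})$, and two things are usually asked of the pilot. It should be accurate entry by entry, so that it can be thresholded or passed to a sparse regression. It should also be positive semidefinite (psd), so that estimated portfolio risks are nonnegative and later optimization problems are convex. For light-tailed data the sample covariance matrix serves both purposes. For heavy-tailed data they are commonly met in separate steps.

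\citet{FWZ} take this route for approximate factor models. For a centered vector $y\in\mathbf R^p$, write $v_{ij}^2=\Var(y_iy_j)$. Their Lemma 3.1 shows that entry-wise Huber estimators have max-norm error $O(v\sqrt{\log p/n})$, where $v\ge\max_{ij}v_{ij}$. They then observe that replacing an estimate by the nearest psd matrix in max norm at most doubles the error. The same argument works in any norm known to the statistician, so positive semidefiniteness appears to be free.

One would like to improve this result by replacing the common bound $v$ with $v_{ij}$. The heteroscedasticity of the entries is the motivation for the adaptive thresholding of \citet{CL}, and heavy tails make it severe: two assets that crash together have a much larger $v_{ij}$ than two that crash separately. Without the psd requirement the improvement is available. The entry-wise median-of-means estimator has error $O(v_{ij}\sqrt{\log p/n})$ in all entries simultaneously, and it needs no knowledge of the $v_{ij}$ \citep{HS,DLLO}.

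In this paper we show that the improvement is impossible for psd estimators, however they are constructed. Assume the nondegeneracy condition of \citet{CL}, marginal kurtosis at most $K$, and a sufficiently large dimension. Then the error must be inflated by a factor of order $K^{1/4}/\sqrt{\log K}$, until the rate saturates at a cube root. We give a matching estimator, which trims each coordinate at a data-driven level. The lower bound extends to sparse, well-conditioned factor models, where it also constrains every estimator of the idiosyncratic covariance that is consistent in operator norm. When nondegeneracy is dropped and $\log p$ grows like a power of $n$, psd estimators are not even uniformly consistent.

Robust entry-wise estimation has been developed further by \citet{ABFL} and \citet{Ke}. The latter use a separate robustification parameter for each entry and state their bounds in terms of the largest variance. Optimal operator-norm bounds are due to \citet{AZ} and \citet{OR}. In all these losses the psd constraint costs at most a factor of two. \citet{CL} estimate the $v_{ij}$ themselves, under exponential tails or with more than $4+4\gamma$ moments when $p=O(n^\gamma)$. The closest negative results that we know are deterministic. \citet{GR12,GR15} show that thresholding can destroy positive definiteness, and \citet{DP} quantify the distortion caused by thresholding functions that preserve it. Those results concern entry-wise operations on a given matrix, whereas ours cover arbitrary functions of the sample.

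We write $\|M\|_\infty$, $\|M\|$ and $\|M\|_F$ for the max, operator and Frobenius norms, and $M\succeq0$ when $M$ is symmetric and psd. The vector of ones is $\mathbf 1$ and $I(\cdot)$ is an indicator. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Section \ref{sec:est} gives the assumptions and the estimator. Section \ref{sec:theory} states the upper and lower bounds. The proofs are in the appendix.

\section{Positive semidefinite robust estimation}\label{sec:est}

We observe $n$ independent copies $(y_{1t},\dots,y_{pt})^T$, $t\le n$, of a centered vector $y$ with finite fourth moments and $p\ge2$. Errors are measured by
\[
\|\widehat\Sigma-\Sigma\|_V=\max_{i,j}\frac{|\widehat\sigma_{ij}-\sigma_{ij}|}{v_{ij}},
\]
with $0/0=0$ and $x/0=\infty$ for $x>0$. This loss is invariant under rescaling of the coordinates. Its weights depend on the unknown distribution.

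The benchmark is the median-of-means estimator $\widehat\Sigma^M$, applied to each product $y_iy_j$ with $\lceil24\log p\rceil$ groups. By the inequalities of Chebyshev and Hoeffding and a union bound, whenever $n\ge C\log p$,
\begin{equation}\label{eq:mom}
P\big(\|\widehat\Sigma^M-\Sigma\|_V\le C\sqrt{\log p/n}\big)\ge1-1/p.
\end{equation}
No further assumption is needed for this standard bound.

\subsection{Assumptions}

\begin{assmp}\label{a:kurt}
$Ey_i^4\le K\sigma_{ii}^2$ for all $i$, where $K\in[3,\infty]$.
\end{assmp}

The case $K=\infty$ requires only that the fourth moments be finite.

\begin{assmp}\label{a:nondeg}
$v_{ij}^2\ge\sigma_{ii}\sigma_{jj}/4>0$ for all $i,j$.
\end{assmp}

This is condition (14) of \citet{CL} with their constant set to $1/4$. It holds for every Gaussian vector with positive variances. Let $\mathcal P(K)$ be the class of distributions satisfying both assumptions, and define
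\[
N=\frac n{\log p},\qquad K_*=\min\{K,(N\log N)^{2/3}\},\qquad \psi=\frac{K_*^{1/4}}{\sqrt{N\log K_*}}.
\]
Then $\psi\asymp\min\{K^{1/4}(N\log K)^{-1/2},(N\log N)^{-1/3}\}$, which is the rate in the abstract.

For comparison, suppose that the variances equal one, so that $1/2\le v_{ij}\le\sqrt K$. The max-norm projection argument then gives a psd estimator with loss $O(\sqrt{K/N})$. Our estimator reduces the power of $K$ from $1/2$ to $1/4$ and remains consistent when $K=\infty$.

\subsection{Estimation procedure}

Put $m=\lfloor n/2\rfloor$ and $L=\lceil50\log p\rceil$, and suppose $L\le m$. For $L\le k\le m$, define the increasing function
\[
H(k)=\frac{\sqrt{km}}{L}\log\frac{ek}{L}.
\]
\begin{itemize}
\item[\textbf{Step} 1] For each $i$, order $y_{i1}^2,\dots,y_{im}^2$ as $Z_{i1}\ge\dots\ge Z_{im}$, and compute
$s_i=m^{-1}\sum_{k\le m}\min(Z_{ik},Z_{iL})$.
\item[\textbf{Step} 2] Let $k_i$ be the smallest $k\in\{L,\dots,m\}$ with $Z_{ik}\le s_iH(k)$.
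\item[\textbf{Step} 3] For $m<t\le2m$, set $\widetilde y_{it}=y_{it}I(y_{it}^2\le Z_{ik_i})$. Return the matrix $\widehat\Sigma^+$ with entries
$m^{-1}\sum_{t=m+1}^{2m}\widetilde y_{it}\widetilde y_{jt}$.
\end{itemize}
Step 2 is well defined, because $H(m)\ge1$ and
\begin{equation}\label{eq:markov}
kZ_{ik}\le ms_i\qquad(L\le k\le m).
\end{equation}
The output is a Gram matrix, so it is always psd. Truncating the data before forming a Gram matrix is the shrinkage principle of \citet{FWZhu}, and taking the level from the order statistics of a separate half-sample is familiar from trimmed means \citep{LM}. The point here is the amount of trimming. Step 2 may discard far more than the customary $O(\log p)$ observations per coordinate, in order to protect the entries with small $v_{ij}$.

\section{Theoretical analysis}\label{sec:theory}

\subsection{The minimax rate}

The first result holds for all $K$ simultaneously, since the estimator does not use $K$.

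\begin{thm}\label{thm:upper}
If $n\ge C\log p$, then for every $K\in[3,\infty]$ and every distribution in $\mathcal P(K)$,
\[
P\big(\|\widehat\Sigma^+-\Sigma\|_V\le C\psi\big)\ge1-1/p.
\]
\end{thm}

Our main result shows that this cannot be improved. It allows randomized estimators, and estimators that are psd only with high probability.

\begin{thm}\label{thm:lower}
Let $K\in[3,\infty]$, $n\ge C\log p$ and $p\ge K_*^{60}$. For every estimator $\widehat\Sigma$ there is a distribution in $\mathcal P(K)$ under which
\begin{equation}\label{eq:lower}
P\big(\widehat\Sigma\succeq0\ \text{ and }\ \|\widehat\Sigma-\Sigma\|_V\le c\psi\big)\le1/4.
\end{equation}
\end{thm}

By the minimax error we mean the infimum of the bounds on the loss that can be guaranteed with probability $1/2$ throughout the class.

\begin{cor}\label{cor}
Let $n\ge C\log p$ and $p\ge n^{40}$. For every $K\in[3,\infty]$, the minimax error over $\mathcal P(K)$ is of order $\sqrt{\log p/n}$ among all estimators, and of order $\psi$ among psd estimators. If $K=\infty$ and $p=\lceil n^a\rceil$ with $a\ge40$ fixed, the latter is of order $n^{-1/3}$.
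\end{cor}

The exponents $40$ and $60$ are large, and we have not optimized them. We do not determine the exact rate when $p<K_*^{60}$. A polynomial gap over $\mathcal P(\infty)$ nevertheless holds for $p=\lceil n^a\rceil$ with any fixed $a>0$: apply Theorem \ref{thm:lower} with $K=\min(p^{1/60},n^{1/2})$.

The construction can be described informally as follows. On rare crisis dates, each asset jumps with a small probability $\rho$. Most pairs of assets jump independently and are uncorrelated. A few hidden pairs almost never jump together, so they have a negative covariance and a small $v_{ij}$. In high dimension some hidden pairs show several joint jumps by accident. An estimator that is accurate on the hidden pairs must therefore report a negative covariance for essentially every pair with few joint jumps. On ordinary pairs this error is affordable, because their $v_{ij}$ are large. But a psd matrix cannot have so many negative entries.

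All marginal distributions in this construction are known, and only the location of the hidden pairs is unknown. If all the $v_{ij}$ were known, projecting $\widehat\Sigma^M$ in the norm $\|\cdot\|_V$ would preserve \eqref{eq:mom} up to a factor of two.

\subsection{Approximate factor models}

The obstruction is not caused by singularity or by lack of structure. Consider the model $y=Bf+u$ with observed factor $f$, and put $z=(y^T,f)^T$. Let $\mathcal F(K)$ be the set of such models in which
\begin{itemize}
\item[(a)] $f\sim N(0,1)$ is independent of $u$, and $B\in\{0,1\}^p$ satisfies $\|B\|^2\ge p/2$;
\item[(b)] $\Sigma_u=\Cov(u)$ has eigenvalues in $[1,3]$ and at most two nonzero entries per row;
\item[(c)] both $z$ and $u$ satisfy Assumptions \ref{a:kurt} and \ref{a:nondeg}.
\end{itemize}
For fixed $K<\infty$, these models satisfy Assumptions 2.1--2.3 of \citet{FWZ}.

\begin{thm}\label{thm:factor}
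Let $n\ge C\log p$. Suppose that either (i) $K=\infty$ and $p\ge n^C$, or (ii) $K\ge32$ and $\log p\ge C\log n\log K_*$. Then every estimator of $\Sigma$ based on $n$ copies of $z$ satisfies \eqref{eq:lower} for some model in $\mathcal F(K)$. The same holds for estimators of $\Cov(z)$ and of $\Sigma_u$, with the weights $v_{ij}$ computed from $z$ and $u$ respectively.
\end{thm}

By (b), a symmetric matrix within distance one of $\Sigma_u$ in operator norm is psd. Under the conditions of the theorem, therefore, no symmetric estimator of $\Sigma_u$ can be consistent in operator norm and also have loss $o_P(\psi)$, uniformly over $\mathcal F(K)$. This applies to every thresholding rule, whether or not positive semidefiniteness is imposed.

\subsection{Degenerate products}

The bound \eqref{eq:mom} does not use Assumption \ref{a:nondeg}. For psd estimators the assumption cannot be dropped.

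\begin{thm}\label{thm:degenerate}
Let $h\ge1$ be an integer and let $\log p\ge Ch\,n^{2/h}$. For every estimator $\widehat\Sigma$ there is a centered distribution on $\{-1,0,1\}^p$ under which
\[
P\big(\widehat\Sigma\succeq0\ \text{ and }\ \|\widehat\Sigma-\Sigma\|_V\le4^{-h}/24\big)\le1/4.
\]
\end{thm}

Fix $\gamma\in(0,1)$. If $\log p\ge n^\gamma$, the choice of a fixed $h>2/\gamma$ shows that no psd estimator is uniformly consistent, although $\widehat\Sigma^M$ is so whenever $\log p=o(n)$. The choice $h=\lceil\gamma\log_4n\rceil$ gives the lower bound $n^{-\gamma}/96$ as soon as $p\ge n^{C_\gamma}$, where $C_\gamma$ depends only on $\gamma$.

\appendix
\section{Appendix}

\begin{proof}[\bf Proof of Theorem \ref{thm:upper}]
For $x>0$, let $F_i(x)=\inf\{z\ge0:P(y_i^2>z)\le x\}$. This function is nonincreasing, vanishes for $x\ge1$, and satisfies
\[
P\{y_i^2>F_i(x)\}\le x,\qquad \int_0^1F_i=\sigma_{ii},\qquad\int_0^1F_i^2\le K\sigma_{ii}^2.
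\]
After enlarging the probability space, we may write $Z_{ik}=F_i(\tau_{ik})$, where $\tau_{i1}\le\dots\le\tau_{im}$ are uniform order statistics independent of the second half-sample. Chernoff's bound gives $P\{\tau_{ik}\notin[k/(2m),2k/m]\}\le2e^{-k/6}$. Hence, with probability at least $1-1/(2p)$,
\begin{equation}\label{eq:order}
k/(2m)\le\tau_{ik}\le2k/m\qquad\text{for all } i\le p,\ L\le k\le m.
\end{equation}
We work on this event. Comparing sums with integrals gives
\begin{equation}\label{eq:supper}
s_i\le\frac1m\sum_{k=1}^mF_i\Big(\frac k{2m}\Big)\le2\sigma_{ii}.
\end{equation}
If $K<\infty$, the Cauchy--Schwarz inequality and the bound $xF_i(x)^2\le K\sigma_{ii}^2$ also give
\begin{equation}\label{eq:slower}
s_i\ge\frac12\int_{2L/m}^1F_i\ge\frac{\sigma_{ii}}2\big(1-\sqrt{2KL/m}\big),\qquad
Z_{ik}\le\sigma_{ii}\sqrt{2Km/k}\quad(k\ge L).
\end{equation}

Set $k_*=\lceil24L\sqrt{K_*}/\log K_*\rceil$. For large $N$ we have $L\le k_*\le m$ and $2K_*L/m\le1/4$. Since $\log(ek_*/L)\ge\frac14\log K_*$,
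\[
H(k_*)\ge6\sqrt{K_*m/k_*}.
\]
We claim that $k_i\le k_*$. If $K_*=K$, then \eqref{eq:slower} gives $s_i\ge\sigma_{ii}/4$ and
$Z_{ik_*}\le4\sqrt2\,s_i\sqrt{Km/k_*}\le s_iH(k_*)$. Otherwise $K_*^{3/2}=N\log N$ and $K_*\le N$, so that
$m/k_*\le N\log K_*/\sqrt{K_*}\le K_*$. Then \eqref{eq:markov} gives $Z_{ik_*}\le s_im/k_*\le s_iH(k_*)$. This proves the claim.

Now condition on the first half-sample and the $\tau_{ik}$. By \eqref{eq:order}, each coordinate of a new observation is trimmed with probability at most $2k_*/m$. Assumption \ref{a:nondeg} gives $Ey_i^2y_j^2\le5v_{ij}^2$. The Cauchy--Schwarz inequality therefore bounds the bias:
\[
|E\widetilde y_{it}\widetilde y_{jt}-\sigma_{ij}|\le\sqrt5\,v_{ij}\sqrt{4k_*/m}.
\]
By Step 2 and \eqref{eq:supper},
$|\widetilde y_{it}\widetilde y_{jt}|\le2\sqrt{\sigma_{ii}\sigma_{jj}}\,H(k_*)\le4v_{ij}H(k_*)$.
The centered products are thus bounded by $b=8v_{ij}H(k_*)$ and have variance at most $5v_{ij}^2$. By Bennett's inequality, their average exceeds $x$ in absolute value with probability at most
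\[
2\exp\Big\{-\frac{mx}{2b}\log\Big(1+\frac{bx}{5v_{ij}^2}\Big)\Big\}.
\]
Take $x=16v_{ij}\sqrt{k_*/m}$. Then $mx/(2b)=L/\log(ek_*/L)$ and $bx/(5v_{ij}^2)\ge ek_*/L$, so the probability is at most $2e^{-L}$. Since $2p^2e^{-L}\le1/(2p)$, the loss is at most $21\sqrt{k_*/m}\le C\psi$ with probability at least $1-1/p$.
\end{proof}

Theorems \ref{thm:lower} and \ref{thm:factor} rest on two lemmas. In both, $J\ge6$ is an integer, $0<\rho\le1/4$, and $b=\lceil\rho^{-5J}\rceil$. Call a family of sets $S_1,\dots,S_b$ \emph{rigid} if every $b\times b$ matrix $M\succeq0$ with $\max_iM_{ii}\le2^J$ has a pair $i\ne j$ such that
\[
|S_i\cap S_j|\le J\qquad\text{and}\qquad M_{ij}>-\rho/2.
\]
The last step of the next proof is Hoffman's eigenvalue argument in its semidefinite form; see \citet{Lov}.

\begin{lem}\label{lem:rigid}
Let $0\le T\le J/(100\rho^2)$ be an integer. Form $S_1,\dots,S_b\subset\{1,\dots,T\}$ by placing each point in each set independently with probability $\rho$. The family is rigid with probability at least $1/2$.
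\end{lem}

\begin{proof}
Put $\eta=\rho2^{-J}/4$ and $d=\lceil\rho^{-4J}\rceil$, and note that $d\ge(4/\eta)^4$. The modal size $k=\lfloor(T+1)\rho\rfloor$ has probability at least $1/(T+1)\ge\rho^2/J$. The number of sets of size $k$ is therefore binomial with mean at least $8d$. By Chebyshev's inequality, it is at least $d$ with probability at least $3/4$.

Condition on all the sizes, and relabel the first $d$ sets of size $k$ as $S_1,\dots,S_d$. They are independent uniform $k$-subsets. It suffices to prove that this subfamily is rigid with probability at least $3/4$. If $k\le J$, a matrix violating rigidity would satisfy
$0\le\mathbf 1^TM\mathbf 1\le d2^J-d(d-1)\rho/2<0$, which is impossible. So assume $k>J$. Then $k/T\le2\rho\le1/2$ and $\mu:=k^2/T\le J/25$.

\emph{A spectral bound.} For independent uniform $k$-subsets $S,S'$, put
\[
\gamma=P(|S\cap S'|>J)\le\mu/J\le1/25,\qquad \kappa(S,S')=I(|S\cap S'|>J)-\gamma.
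\]
We regard kernels as operators on $L^2$ of the uniform distribution. For $r\le k$,
\[
\mu_r:=E\binom{|S\cap S'|}r=\binom kr^2\Big/\binom Tr\le\frac{\mu^r}{r!}.
\]
Let $P_s$ map a function on $s$-subsets to a function on $(s-1)$-subsets by averaging over supersets. Then $P_s^*P_s=(A_s+sI)/\{s(T-s+1)\}$, where $A_s$ is the adjacency matrix of the Johnson graph on $s$-subsets. For $s\le T/2$, the eigenvalues of $A_s$ are $(s-i)(T-s-i)-i$ for $0\le i\le s$, and $i=0$ corresponds to the constants \citep[Section 9.1]{BCN}. Hence $\|P_s\|^2\le(s-1)/s$ on functions with mean zero, and $P_s$ preserves means.

The kernel $\binom{|S\cap S'|}r/\mu_r$ describes passing to a uniform $r$-subset and then to a uniform $k$-superset. It therefore equals $(P_{r+1}\cdots P_k)^*(P_{r+1}\cdots P_k)$, and its norm on functions with mean zero is at most $r/k$. Now use the inclusion--exclusion identity
\[
I(x>J)=\sum_{r>J}(-1)^{r-J-1}\binom{r-1}J\binom xr,\qquad x=0,1,2,\dots
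\]
Since $\kappa$ annihilates constants,
\begin{equation}\label{eq:kappa}
\|\kappa\|\le\sum_{r>J}2^{r-1}\frac{\mu^r}{r!}\frac rk=\frac kT\sum_{s\ge J}\frac{(2\mu)^s}{s!}
\le2\rho\sum_{s\ge J}\Big(\frac{2e}{25}\Big)^s\le3\rho4^{-J}\le\frac{3\eta}{16}.
\end{equation}

\emph{Sampling.} Write $\kappa_i=\kappa(S_i,\cdot)$, and define $d\times d$ matrices by $R_{ij}=\kappa(S_i,S_j)$ and $\Gamma_{ij}=\langle\kappa_i,\kappa_j\rangle$. Given $S_i$ and $S_j$, the products $R_{il}R_{lj}$ with $l\ne i,j$ are independent, bounded by one, and have mean $\Gamma_{ij}$. Thus
$E\{(R^2)_{ij}/d-\Gamma_{ij}\}^2\le(d+16)/d^2\le4/d$, and $E\|R^2/d^2-\Gamma/d\|_F\le2d^{-1/2}$.

The matrix $\Gamma/d$ has the same norm as the operator $d^{-1}\sum_i\kappa_i\otimes\kappa_i$. The summands are independent, have Hilbert--Schmidt norm at most one, and have as their mean the square of the operator $\kappa$. Hence $E\|\Gamma/d\|\le\|\kappa\|^2+d^{-1/2}$. Together with \eqref{eq:kappa}, this gives
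\[
E\|R/d\|^2\le\|\kappa\|^2+3d^{-1/2}\le\eta^2/4.
\]
So $\|R\|\le\eta d$ with probability at least $3/4$.

\emph{Conclusion.} The matrix $A=(1-\gamma)\mathbf 1\mathbf 1^T-R$ has entries $I(|S_i\cap S_j|\le J)$, and its diagonal is zero. Suppose $\|R\|\le\eta d$. If $M\succeq0$ and $\max_iM_{ii}\le2^J$, then
\[
\tr(AM)\ge-\|R\|\,\tr M\ge-\rho d^2/4.
\]
If in addition $M_{ij}\le-\rho/2$ whenever $A_{ij}=1$, then
\[
\tr(AM)\le-\tfrac\rho2\,\mathbf 1^TA\mathbf 1\le-\tfrac\rho2(1-\gamma-\eta)d^2<-\rho d^2/4,
\]
a contradiction.
\end{proof}

We now define the hard distributions. Put $\pi=J/(800n\rho^2)$ and suppose $\pi\le1$. Let $\mathcal E$ be a set of disjoint pairs in $\{1,\dots,q\}$. Let $\zeta_1,\dots,\zeta_q$ be Bernoulli$(\rho)$ variables with $P(\zeta_i=\zeta_j=1)=\rho^3$ for $\{i,j\}\in\mathcal E$. Different pairs and unpaired coordinates are mutually independent. With an independent $\xi\sim$ Bernoulli$(\pi)$, set
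\[
U_i=\frac{\xi(\zeta_i-\rho)}{\sqrt{\pi\rho(1-\rho)}}.
\]
Direct calculation gives
\begin{equation}\label{eq:moments}
\begin{gathered}
EU_i=0,\qquad EU_i^2=1,\qquad EU_i^4\le1/(\pi\rho),\\
EU_iU_j=-\rho,\qquad EU_i^2U_j^2\le(\rho+2\rho+\rho^2)/\pi\le4\rho/\pi\qquad(\{i,j\}\in\mathcal E).
\end{gathered}
\end{equation}
The three terms in the last bound correspond to $\zeta_i+\zeta_j=2,1,0$.

\begin{lem}\label{lem:core}
Let $q\ge\rho^{-18J}$. Let $M$ be a $q\times q$ matrix computed from $n$ copies of $U$ and independent randomness. There is a choice of $\mathcal E$ under which
\begin{equation}\label{eq:event}
P\Big(M\succeq0,\ \ \max_iM_{ii}\le2^J,\ \ \max_{\{i,j\}\in\mathcal E}M_{ij}\le-\rho/2\Big)\le1/4.
\end{equation}
\end{lem}

\begin{proof}
Form $g=\lfloor q/b\rfloor$ disjoint blocks of $b$ coordinates. Draw $\mathcal E$ by choosing one uniform pair from each block, independently. We bound the average of the probability in \eqref{eq:event}.

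Reveal to the statistician the $T$ dates on which $\xi=1$ and, for each $i$, the set $S_i$ of these dates on which $\zeta_i=1$. This information determines the sample. By Markov's inequality, $T\le J/(100\rho^2)$ with probability at least $7/8$. Condition on such a set of dates. The blocks are now independent, and so are the hidden pairs under the posterior distribution.

Within a block, let $P_0$ be the law in Lemma \ref{lem:rigid}, and let $\Lambda_{ij}$ be the likelihood ratio with respect to $P_0$ when the hidden pair is $\{i,j\}$. A date contributes the factor $\rho$, $1+\rho$ or $1-\rho^2/(1-\rho)$ according as it lies in two, one or none of $S_i,S_j$. Therefore
\[
|S_i\cap S_j|\le J\quad\Longrightarrow\quad\Lambda_{ij}\ge\rho^Je^{-4\rho^2T}\ge\rho^{2J}.
\]
If block $l$ is rigid, let $W_l$ be the smallest posterior probability of a pair in that block with $|S_i\cap S_j|\le J$. Such a pair exists, as one sees by taking the zero matrix in the definition of rigidity. Otherwise let $W_l=0$.

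The marginal density of the block with respect to $P_0$ is the average $\bar\Lambda$ of the $\Lambda_{ij}$, and the posterior probability of $\{i,j\}$ is $\Lambda_{ij}/\{\binom b2\bar\Lambda\}$. Lemma \ref{lem:rigid} thus gives
\[
EW_l\ge P_0(\text{rigid})\,\rho^{2J}\Big/\binom b2\ge\rho^{2J}/b^2.
\]

Suppose that $M\succeq0$ and $\max_iM_{ii}\le2^J$. Each rigid block then contains a pair, determined by the data and $M$, with $|S_i\cap S_j|\le J$ and $M_{ij}>-\rho/2$. The event in \eqref{eq:event} requires that none of these pairs be hidden. Its posterior probability is consequently at most $\prod_l(1-W_l)$. By independence, the mean of this product is at most
\[
\exp(-g\rho^{2J}/b^2)\le\exp(-q\rho^{17J}/16)\le e^{-3}.
\]
Finally, $1/8+e^{-3}<1/4$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower} and Corollary \ref{cor}]
We first record the usual bound for unrestricted estimators. The laws $N(0,I_p+\delta e_ie_i^T)$, $i\le p$, with $\delta=\frac12N^{-1/2}$, belong to $\mathcal P(3)$. For $n$ observations, their Kullback--Leibler divergences from $N(0,I_p)$ are at most $n\delta^2/4=(\log p)/16$. Since $v_{jj}\le2\sqrt2$, an estimate with loss at most $\delta/6$ identifies $i$. By Fano's inequality, this has average probability at most $1/16+\log2/\log p\le1/4$. This proves the theorem for $K<32$.

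Let $K\ge32$, so that $K_*\ge32$ for large $N$. Choose
\[
\rho=\sqrt{2/K_*},\qquad J=\Big\lfloor\frac{\log p}{10\log K_*}\Big\rfloor,\qquad q=\lfloor p/2\rfloor,\qquad w=\sqrt{\pi/\rho}.
\]
Then $\rho\le1/4$, $J\ge6$ and $\rho^{-18J}\le p^{9/10}\le q$. Moreover,
\begin{equation}\label{eq:w}
w^2=\frac J{800n\rho^3}\asymp\frac{K_*^{3/2}}{N\log K_*},\qquad w\rho\asymp\psi.
\end{equation}
The function $x^{3/2}/\log x$ increases on $[3,\infty)$, and its value at $x=(N\log N)^{2/3}$ lies in $[N,3N/2]$. Hence $w^2\le K_*^{3/2}/(8000N\log K_*)\le1$ and $\pi=w^2\rho\le1$, so Lemma \ref{lem:core} applies.

Consider any vector with coordinates
\begin{equation}\label{eq:form}
x_a=\sqrt w\,U'_a+G_a,
\end{equation}
where each $U'_a$ is zero or a coordinate of $U$, and $G$ is an independent centered Gaussian vector with variances in $[1,2]$. We check that $x$ satisfies both assumptions. By \eqref{eq:moments},
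\[
Ex_a^4\le\rho^{-2}+3(Ex_a^2)^2\le K_*(Ex_a^2)^2.
\]
Given $U$, the parts of $x_ax_{a'}$ that are linear and quadratic in $G$ are uncorrelated. Therefore
\[
\Var(x_ax_{a'})\ge\Var(G_aG_{a'})\ge EG_a^2\,EG_{a'}^2\ge\tfrac14Ex_a^2\,Ex_{a'}^2.
\]
We also need two upper bounds on $v_{aa'}=\Var(x_ax_{a'})^{1/2}$:
\begin{equation}\label{eq:v}
v_{aa'}\le2/\rho\ \text{ always},\qquad v_{aa'}\le9\ \text{ if }(U'_a,U'_{a'})=(U_i,U_j)\text{ with }\{i,j\}\in\mathcal E.
\end{equation}
The first follows from $Ex_a^4\le\rho^{-2}+27\le4\rho^{-2}$. For the second, \eqref{eq:moments} and the triangle inequality bound the $L^2$ norm of $x_ax_{a'}$ by $2+2\sqrt2+\sqrt{12}<9$.

Now take an independent $f\sim N(0,1)$ and set
\[
y_{2i-1}=\sqrt w\,U_i+f,\qquad y_{2i}=\sqrt w\,U_i-f\qquad(i\le q),
\]
with $y_p=y_1$ if $p$ is odd. This vector has the form \eqref{eq:form}, so its law is in $\mathcal P(K)$. Let $Q$ be the matrix defined by $(Qy)_i=(y_{2i-1}+y_{2i})/(2\sqrt w)$. Then $Q\Sigma Q^T=\Cov(U)$. Put $M=Q\widehat\Sigma Q^T$. If $\widehat\Sigma\succeq0$ and its loss is at most $w\rho/18$, then $M\succeq0$, and \eqref{eq:v} gives
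\[
M_{ii}\le1+\frac\rho{18}\cdot\frac2\rho\le2^J,\qquad M_{ij}\le-\rho+\frac\rho{18}\cdot9=-\frac\rho2\quad(\{i,j\}\in\mathcal E).
\]
The copies of $f$ are independent randomness, so Lemma \ref{lem:core} and \eqref{eq:w} prove the theorem.

If $p\ge n^{40}$, then $N\log N\le n$, so that $K_*^{60}\le n^{40}\le p$. The corollary now follows from Theorems \ref{thm:upper} and \ref{thm:lower}, the bound \eqref{eq:mom}, and the first paragraph of this proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:factor}]
Either condition implies $p\ge K_*^{60}$, so we may keep the parameters of the preceding proof. In case (i), $w\ge c$ by \eqref{eq:w}. In case (ii), $w^2\ge1/(4n)$, because $J\ge6$ and $\rho\le1/4$. In both cases $2^J\ge3/w$ once the constant $C$ is large enough.

Let $f,g_1,\dots,g_p$ be independent standard normal variables, independent of $U$. For $i\le q$, set $B_i=0$ and $u_i=\sqrt w\,U_i+g_i$. For $i>q$, set $B_i=1$ and $u_i=g_i$. Then (a) and (b) hold. Both $z$ and $u$ have the form \eqref{eq:form}, so (c) holds too.

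The vectors $y$, $z$ and $u$ share their first $q$ coordinates, whose covariance is $w\Cov(U)+I_q$. Given an estimator of any of the three covariance matrices, let $M$ be its leading $q\times q$ block divided by $w$. Suppose the estimator is psd with loss at most $w\rho/18$. Then $M\succeq0$, and \eqref{eq:v} gives $M_{ii}\le3/w\le2^J$ and $M_{ij}\le-\rho/2$ on $\mathcal E$. Lemma \ref{lem:core} completes the proof.
\end{proof}

Theorem \ref{thm:degenerate} uses a different configuration. It is inspired by lower bounds for unique disjointness in communication complexity \citep{BM}, though no result from that literature is needed.

Let $e_1,e_2$ be the standard basis of $\mathbf R^2$, and view $\mathcal A=\{\pm e_1,\pm e_2\}^k\subset\mathbf R^{2k}$ as a set of words with $k$ letters. Put $D=(2k)^h$. For $a=(a^1,\dots,a^h)\in\mathcal A^h$, define
\[
x_a=a^1\otimes\dots\otimes a^h\in\{-1,0,1\}^D,\qquad G_{aa'}=\langle x_a,x_{a'}\rangle/D.
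\]
In particular $G_{aa}=2^{-h}$.

\begin{lem}\label{lem:tensor}
If $M\succeq0$ and $\|M-G\|_\infty\le\epsilon:=4^{-h}/12$, then $|M_{aa'}|\ge1/(2D)$ for some $a,a'$ such that the supports of $x_a$ and $x_{a'}$ meet in exactly one point.
\end{lem}

\begin{proof}
Write $M_{aa'}=\langle\phi_0(a),\phi_0(a')\rangle$. Averaging over independent uniform signs $s_1,\dots,s_h$, put
\[
\phi(a)=E\{s_1\cdots s_h\,\phi_0(s_1a^1,\dots,s_ha^h)\}.
\]
Then $\phi$ is odd in each $a^l$, and $|\langle\phi(a),\phi(a')\rangle-G_{aa'}|\le\epsilon$.

Give $\mathcal A$ the uniform distribution. Let $\mathcal O$ be the space of odd functions on $\mathcal A$, and let $\mathcal L\subset\mathcal O$ be the space of linear functions. We use two self-adjoint Markov operators, both of which preserve $\mathcal O$.

The operator $\mathcal N$ resamples each letter independently with probability $1/2$. It multiplies the Hoeffding component of degree $r$ by $2^{-r}$. An odd function has no component of degree zero, and its component of degree one is linear. So $\mathcal N$ equals $1/2$ on $\mathcal L$ and has norm at most $1/4$ on the orthogonal complement of $\mathcal L$ in $\mathcal O$.

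The second operator is $\mathcal W=k^{-1}\sum_{t\le k}\mathcal W_t$. Here $\mathcal W_t$ keeps letter $t$ and replaces every other letter, independently and uniformly, by one of the two letters orthogonal to it. Decompose $\mathcal O$ orthogonally according to the set of letters in which a function is odd; this set is nonempty. The contraction $\mathcal W_t$ preserves the component indexed by $\{t\}$ and annihilates all the others. Hence $\mathcal W$ has norm at most $1/k$ on $\mathcal O$. It equals $1/k$ on $\mathcal L$.

Let $\alpha_1$ be the squared $L^2$ norm of the coordinate-wise projection of $\phi$ onto $\mathcal L^{\otimes h}$, and let $\alpha_2$ be that of the remainder. The mean of $G_{aa'}$ over one step of $\mathcal N^{\otimes h}$ is $4^{-h}$. Therefore
\[
\alpha_1+\alpha_2\le2^{-h}+\epsilon,\qquad
2^{-h}(\alpha_1+\alpha_2/2)\ge\langle\phi,\mathcal N^{\otimes h}\phi\rangle\ge4^{-h}-\epsilon.
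\]
It follows that
\[
\alpha_1-\alpha_2=4(\alpha_1+\alpha_2/2)-3(\alpha_1+\alpha_2)\ge2^{-h}-6\cdot2^h\epsilon=2^{-h}/2,
\]
and so $\langle\phi,\mathcal W^{\otimes h}\phi\rangle\ge k^{-h}(\alpha_1-\alpha_2)\ge1/(2D)$. The left side is an average of terms $\pm M_{aa'}$ over pairs whose supports meet in exactly one point.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:degenerate}]
Take $k=\lceil96n^{2/h}\rceil$, so that $D\ge n^2$ and $D\ge48\cdot4^h$. The assumption on $p$ allows us to form $4D^2$ disjoint blocks of $4^{kh}$ coordinates, each indexed by $\mathcal A^h$. The blocks will be independent, and the remaining coordinates are independent uniform signs.

Each block has a parameter $\theta$, drawn independently and uniformly from $\{1,\dots,D\}$. An observation of the block is $y_a=s\,x_a(\omega)$, where $s$ is a uniform sign. The independent index $\omega$ equals $\theta$ with probability $D^{-2}$ and takes each other value with probability $(D+1)/D^2$. The covariance of the block is within $2/D\le4^{-h}/24$ of $G$ in max norm, and all $v_{aa'}\le1$. If the supports of $x_a$ and $x_{a'}$ meet exactly in $\theta$, then $|\sigma_{aa'}|=D^{-2}$ and $v_{aa'}\le1/D$.

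Suppose that $\widehat\Sigma\succeq0$ and that its loss is at most $4^{-h}/24$. Each diagonal block $M$ of $\widehat\Sigma$ then satisfies the conditions of Lemma \ref{lem:tensor}. Take the first pair $a,a'$ with the property in that lemma, and let $\widehat\theta$ be the common point of their supports. This point is determined by $\widehat\Sigma$. It differs from $\theta$, since otherwise $|M_{aa'}|\le D^{-2}+1/(96D)<1/(2D)$. Success thus requires naming, in every block, a value different from that block's parameter.

Reveal all the signs and indices to the statistician, and let $W_l$ be the smallest posterior probability of a parameter value in block $l$. Under the uniform law on indices, the $n$ indices of a block are distinct with probability at least $1-\binom n2/D\ge1/2$. On that event, the likelihood ratio of every $\theta$ with respect to the uniform law is at least $1/D$. As in Lemma \ref{lem:core}, this gives $EW_l\ge1/(2D^2)$. The average probability of success is therefore at most
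\[
E\prod_l(1-W_l)\le\Big(1-\frac1{2D^2}\Big)^{4D^2}\le e^{-2}<\frac14.\qedhere
\]
\end{proof}

\end{document}
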